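# Resonant windows of stable bursting in a chaotic map-based neuron model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the chaotic bursting of the Courbage–Nekorkin–Vdovin map is ever interrupted by stable periodic motion. We take parameters for which the fast subsystem is a Lorenz-type map, a stimulus $J$ in an explicit interval $(J_{\min},J_1)$, and a sufficiently small recovery rate $\varepsilon$. Every trajectory then has a positive Lyapunov exponent, unless $\varepsilon$ is exponentially close to a term of an explicit, asymptotically geometric sequence $\varepsilon_j$. For $J$ below a threshold $J_c$ there are no exceptions. For $J_c<J<J_1$ the exceptions do occur, provided that the slope of the Lorenz map exceeds the golden mean and an explicit dissipation inequality holds. Each small $\varepsilon_j$ is then the centre of a window in which stable cycles exist for an open dense set of $(\varepsilon,J)$, and infinitely many coexist for a residual set.

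**In a smooth system, chaos is usually broken up by windows of periodic behavior. Piecewise linear maps often have no such windows. The neuron map studied here looks like a clear example, since every burst stretches small perturbations by an exponentially large factor. However, the silent phase between two bursts also turns perturbations. For special values of the recovery rate, a silent phase of one particular length turns the stretched direction onto the direction that the next burst hardly stretches. We locate these values and show that, for slow recovery and a range of stimuli, stable periodic bursting is impossible away from them. Under further explicit conditions we show that near them the neuron can have infinitely many stable rhythms at once.**

## I. Introduction

Discrete-time models reproduce the main firing patterns of a neuron at small computational cost and are widely used in network simulations [1–3]. One of them is the map of Courbage, Nekorkin and Vdovin (CNV) [4]. It is a discontinuous, piecewise linear version of the FitzHugh–Nagumo system, with a fast membrane potential and a slow recovery variable. When the recovery variable is frozen, the potential obeys an expanding Lorenz-type map. The slow drift switches this map on and off, which produces an irregular train of bursts.

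In [4], conditions were given for an invariant ring in the phase plane, and chaos of the attractor was inferred from its numerically computed dimension. Bartłomiejczyk, Llovera Trujillo and Signerska-Rynkowska [5] used the theory of one-dimensional Lorenz maps to classify periodic spike patterns. Maslennikov and Nekorkin [6] examined the slow passage through the boundary crisis that ends a burst. Canards, that is, trajectories which follow a repelling slow curve, were related to chaos in another neuron map by Shilnikov and Rulkov [7]. These works do not decide whether the two-dimensional CNV map has stable cycles in its bursting regime.

Either answer is plausible. Piecewise linear maps can have chaos that is robust, in the sense of having no periodic windows [8]. On the other hand, Simpson found infinitely many coexisting stable cycles at codimension-three points of the border-collision normal form [9], and sequences of stability regions near codimension-two homoclinic connections [10]. For smooth maps, infinitely many sinks can coexist on residual subsets of open sets of systems [11–13].

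The aim of this paper is to find where the chaos of the CNV map is robust and where it is not. For small recovery rate and an explicit range of stimuli, Theorem 1 excludes stable cycles from the whole phase plane, except near a sequence of resonant recovery rates. Theorem 2 assumes in addition a stimulus above a threshold, a slope above the golden mean and enough dissipation. It shows that every small resonance then carries a window in which infinitely many stable cycles coexist generically.

Several ideas in the proofs come from earlier work. Hyperbolicity of matrix products can be lost when one product sends an expanding direction to a contracting one [14]. Heterodimensional cycles were used to produce sinks by Bonatti and Díaz [12], together with complex multipliers, and for surface endomorphisms by Berger, Crovisier and Pujals [13]. Our control of the slow variable plays the role of a blender [15]. The final step, from a homoclinic segment to a stable cycle, is Simpson's mechanism [10]. All the statements we need are proved below.

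Section II describes the model and states the results. Section III treats the frozen one-dimensional map. In Sec. IV we study the relaxation dynamics and prove Theorem 1. In Sec. V we construct bursts with a prescribed end, and in Sec. VI we use them to prove Theorem 2. A matrix computation is left to the Appendix.

## II. The model and its resonances

The CNV map $f$ is
$$\bar x=x+F(x)-y-\beta H(x-d),\qquad \bar y=y+\varepsilon(x-J),\tag{1}$$
where $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. The continuous function $F$ equals $-m_0x$ for $x\le J_{\min}$, equals $m_1(x-a)$ for $J_{\min}<x<J_{\max}$, and equals $-m_0(x-1)$ for $x\ge J_{\max}$. Here
$$J_{\min}=\frac{am_1}{m_0+m_1},\qquad J_{\max}=\frac{m_0+am_1}{m_0+m_1}.$$
Put $q=1+m_1$. We fix all parameters except $\varepsilon$ and $J$, and assume throughout that $0<m_0<1$, $m_1>0$ and
$$m_1(J_{\max}-J_{\min})<\beta<q\min\{J_{\max}-d,\ d-J_{\min}\}.\tag{2}$$
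This is the region $B^+$ of [4], in which the fast subsystem is of Lorenz type.

It is convenient to rescale:
$$X=\frac{x-J_{\min}}\beta,\quad Y=\frac{y-F(J_{\min})}\beta,\quad D=\frac{d-J_{\min}}\beta,\quad L=\frac{J_{\max}-J_{\min}}\beta,\quad \Delta=\frac{J-J_{\min}}\beta .$$
The map becomes
$$\bar X=X+\Phi(X)-Y-H(X-D),\qquad \bar Y=Y+\varepsilon(X-\Delta),\tag{3}$$
where $\Phi$ is continuous, $\Phi(X)=m_1X$ on $[0,L]$, and $\Phi$ has slope $-m_0$ elsewhere. Condition (2) says that $1/q<D<L-1/q$ and $L<1/m_1$. It implies
$$D<\frac1{qm_1},\qquad qD<L .\tag{4}$$
The Jacobian matrix $f'$ is $A_1$ for $0<X<L$ and $A_0$ otherwise, where
$$A_0=\begin{pmatrix}1-m_0&-1\\ \varepsilon&1\end{pmatrix},\qquad A_1=\begin{pmatrix}q&-1\\ \varepsilon&1\end{pmatrix}.$$
We use the same rule on the switching lines $X=0,D,L$. A *sink* is a periodic orbit that avoids these lines and has both multipliers inside the unit circle.

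Let $b=qD-1$, so that $0<b<D$. Two values of the stimulus will matter:
$$\Delta_c=D-\frac1q=\frac bq,\qquad \Delta_1=\min_{r\ge0}\frac1{r+1}\Big(D+b\sum_{i=0}^{r-1}q^i\Big).\tag{5}$$
Clearly $0<\Delta_c<b<\Delta_1\le D$. The corresponding values of $J$ are $J_c=d-\beta/q$ and $J_1=J_{\min}+\beta\Delta_1$. As $\varepsilon\to0$, one of the conditions for the invariant ring in [4] reduces to $J<J_c$.

For small $\varepsilon$ and $i=0,1$ put
$$k_i=\frac{m_i}2+\sqrt{\frac{m_i^2}4-\varepsilon},\qquad \nu_i=m_i-k_i=\frac{\varepsilon}{k_i}.$$
The eigenvalues of $A_0$ are $\alpha=1-k_0$ and $\omega=1-\nu_0$. Those of $A_1$ are $\lambda=1+k_1$ and $\mu=1+\nu_1$. Define
$$R(\varepsilon)=\frac1{\ln(\alpha/\omega)}\,\ln\frac{\varepsilon(k_0+k_1)^2}{(k_0k_1+\varepsilon)^2}.\tag{6}$$
As $\varepsilon\to0$ we have $R\to\infty$ and $\varepsilon\,dR/d\varepsilon\to1/\ln(1-m_0)$. Hence for each large integer $j$ the equation $R(\varepsilon)=j$ has a unique small solution $\varepsilon_j$, and
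$$\varepsilon_j\sim\Big(\frac{m_0m_1}{m_0+m_1}\Big)^2(1-m_0)^j .$$
We call these values *resonances*. At $\varepsilon=\varepsilon_j$ the matrix $A_0^j$ maps the fast eigendirection of $A_1$ onto its slow eigendirection (Lemma 2).

**Theorem 1.** *Assume (2), and let $I\subset(0,\Delta_1)$ be a compact interval. There is $c_1>0$ with the following property. If $\Delta\in I$, if $\varepsilon$ is small enough, and if*
$$|\varepsilon-\varepsilon_j|\ge e^{-c_1/\varepsilon}\quad\text{for all }j,\tag{7}$$
*then at every point $p$ of the plane*
$$\liminf_{t\to\infty}\frac1t\ln\|(f^t)'(p)\|\ge c_1 .$$
*In particular $f$ has no sinks. If $I\subset(0,\Delta_c)$, condition (7) is not needed.*

**Theorem 2.** *Assume (2) and $q>(1+\sqrt5)/2$. Let $I\subset(\Delta_c,\Delta_1)$ be a nondegenerate compact interval on which*
$$m_1\ln q\;\ln\Big(1+\frac{2m_1\Delta_c}{1-2m_1\Delta}\Big)<m_0\ln\frac1{1-m_0}\;\ln\Big(1+\frac{m_1\Delta_c}{m_0\Delta}\Big).\tag{8}$$
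*There is $C_1>0$ such that, for every sufficiently large $j$, the window*
$$\mathcal W_j=\{(\varepsilon,\Delta):\ |\varepsilon-\varepsilon_j|<e^{-C_1/\varepsilon_j},\ \Delta\in\operatorname{int}I\}$$
*contains an open dense set on which $f$ has a sink, and a dense $G_\delta$ set on which $f$ has infinitely many sinks.*

For example, take the bursting parameters $m_0=0.4$, $m_1=0.65$, $a=0.2$, $d=0.3$, $\beta=0.25$ of [4]. They satisfy (2) and the condition on $q$, and give
$$J_{\min}\approx0.1238,\qquad J_c\approx0.1485,\qquad J_1\approx0.2185 .$$
At $J=0.21$ the two sides of (8) are approximately $0.068$ and $0.078$. By monotonicity, (8) holds for all $J_c<J\le0.21$.

Below, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ may depend on the fixed parameters and on $I$, but not on $\varepsilon$, $\Delta$ or $j$. *Exponentially small* means $O(e^{-c/\varepsilon})$.

## III. One-dimensional dynamics

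For $\varepsilon=0$ the quantity $v=Y/m_1$ is constant. In the strip $0<X<L$ the variable $z=X-v$ obeys
$$\bar z=qz-w,$$
where $w=H(X-D)$ is called the *digit*. The point $z=0$ is repelling, and the lowest value that can follow a digit 1 is $q(\Delta_c-v)$. Thus the invariant Lorenz interval is destroyed in a boundary crisis at $v=\Delta_c$.

At the crisis the repelling point lies at $X=\Delta_c$. For small $\varepsilon>0$, a trajectory that lands near it drifts upward if $\Delta<\Delta_c$. If $\Delta>\Delta_c$, it can slide down as a canard to the corner $X=Y=0$, where the silent phases are short. This explains the threshold in the theorems.

The rest of this section is needed only for Theorem 2, whose hypotheses we assume. Put $\zeta=1/(q^2-1)$. From $q^2>q+1$ and (4) we get
$$\zeta<\frac1q<D<q\zeta,\qquad \Delta_1\le\frac{D+b}2<\frac1{2m_1}.\tag{9}$$
Fix $v_*$ with
$$\Delta_c<v_*<\min\{\min I,\ D-\zeta\}.$$
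In Sec. VI we shall also require $v_*$ to be close to $\Delta_c$. This choice does not depend on $\varepsilon$.

The *value* of a sequence of digits $w_0w_1\ldots$ is $\sum w_kq^{-k-1}$. We say that $z$ is *compatible* at level $v$ with the digit 0 if $0<z+v<D$, and with the digit 1 if $D<z+v<L$.

**Lemma 1.**

*(a) At every level $0\le v\le v_*$, the values $\zeta$ of $(01)^\infty$ and $q\zeta$ of $(10)^\infty$ are compatible with the first digits of these sequences.*

*(b) At level $v_*$, the value of any sequence without two consecutive ones is compatible with its first digit. The inequalities in (a) and (b) hold with a uniform margin.*

*(c) Two of the sequences $1(01)^\infty$, $10(01)^\infty$, $11(01)^\infty$ have distinct values in $(D,qD)$. If zeros are placed in front of either one, the value of every tail of the result is compatible with its first digit at level $0$.*

*Proof.* A sequence without consecutive ones has its value in $[0,\zeta]$ if it begins with 0, and in $[1/q,q\zeta]$ if it begins with 1. Parts (a) and (b) follow from $D<q\zeta$ and
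$$\zeta+v_*<D<\frac1q+v_*,\qquad q\zeta+v_*<D+\frac1{q+1}<L .$$
The values in (c) are $q\zeta$, $\zeta_1=(1+\zeta/q)/q$ and $\zeta_2=(1+q\zeta)/q$. They satisfy $\zeta_1<q\zeta<\zeta_2<q\zeta_1$. The value $q\zeta$ lies in $(D,qD)$. So does $\zeta_1$ if $D<\zeta_1$, and so does $\zeta_2$ otherwise. The tails beginning with the added zeros have values in $(0,D)$. The later tails have values $\zeta/q$, $\zeta$ or $q\zeta$. Since $qD<L$, all are compatible. ∎

## IV. Relaxation dynamics and chaos away from the resonances

### A. Fast and slow variables

Put $h=\nu_1/k_1$, $\kappa=1-h$ and $\nu=\nu_0+\nu_1$. We use two systems of affine coordinates on the plane. The first is
$$z=X-Y/k_1+h\Delta,\qquad v=Y/k_1-h(X+\Delta).$$
In the strip $0<X<L$, the branch of $f$ with digit $w$ is exactly
$$\bar z=\lambda z-w,\qquad \bar v=v+\nu_1(v-\kappa\Delta)+hw.\tag{10}$$
The second system is
$$\xi=Y+k_0X+\nu_0\Delta,\qquad \eta=Y+\nu_0X+k_0\Delta .$$
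The left branch $f_-$, which acts in $X\le0$, is exactly
$$\bar\xi=\alpha\xi,\qquad \bar\eta=\omega\eta.\tag{11}$$
The lines $z=0$ and $\xi=0$ are the repelling and attracting slow lines of [4]. The coordinate changes and their inverses are bounded uniformly in $\varepsilon$. They satisfy
$$\kappa X=z+v,\qquad (k_0-\nu_0)(X-\Delta)=\xi-\eta,\qquad k_1z=(k_0+k_1)X-\xi+\nu\Delta,\tag{12}$$
$$\xi=k_1v+(k_0+\nu_1)X+\nu\Delta,\qquad \eta=k_1v+\nu X+(k_0+\nu_1)\Delta.\tag{13}$$

Let $(g_{ik})$ be the matrix of $A_0^\ell$ in the coordinates $(z,v)$. Its entries are bounded and its determinant is $(\alpha\omega)^\ell$. The next lemma is proved in the Appendix.

**Lemma 2.** *For $0\le\ell\le C/\varepsilon$,*
$$|g_{11}|\asymp\varepsilon\,\big|(\alpha/\omega)^{\ell-R(\varepsilon)}-1\big| .$$
*If also $\ell\ge R(\varepsilon)-1$, then $|g_{12}|\asymp1$.*

### B. Bursts and silent phases

A *burst* is a maximal run of a trajectory in $X>0$. A *silent phase* is a maximal run in $X\le0$. Let us estimate their lengths.

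**Lemma 3.** *Let $I\subset(0,\Delta_1)$ be compact, $\Delta\in I$, and $\varepsilon$ small. After a transient, every trajectory stays in $X<L$, its bursts last at least $c/\varepsilon$ steps, and its silent phases last at most $C/\varepsilon$ steps. If $I\subset(0,\Delta_c)$, the silent phases also last at least $c/\varepsilon$ steps.*

*Proof.* The map $f$ differs from the affine map $f_-$ by a bounded term $\psi(X)$ in the first component. Hence, everywhere in the plane,
$$\bar\xi=\alpha\xi+(1-\alpha)\psi,\qquad \bar\eta=\omega\eta+(1-\omega)\psi .$$
Every trajectory therefore ends up in a disc independent of $\varepsilon$. In a silent phase $Y$ drops by at least $\varepsilon\Delta$ at each step, so the phase lasts at most $C/\varepsilon$ steps.

Consider a time interval during which $Y\le-\varepsilon$. We have $\bar X\ge(1-m_0)X+\varepsilon$ for $X\le0$, and $\bar X\ge qX+\varepsilon$ for $0<X<D$. So $X\ge D$ within $O(|\ln\varepsilon|)$ steps.

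Divide the rest of the interval into blocks, starting a new block whenever $X\ge D$. Since $X+\Phi(X)$ is increasing, the successive values of $X$ in a block are at least $D,b,qb,q^2b,\ldots$ Thus the blocks have bounded length. By (5), $Y$ gains at least $\varepsilon(\Delta_1-\Delta)$ over each complete block. It follows that the interval is finite and that $Y$ never falls more than $O(\varepsilon|\ln\varepsilon|)$ below its initial value. After a transient, therefore, $Y\ge-o(1)$.

Now $\bar X-X\le m_1L-1+o(1)<0$ for $X\ge D$, while $\bar X\le qD+o(1)<L$ for $X<D$. So eventually $X<L$ for all time.

We next use the following consequence of (3) and $qD-1=q\Delta_c$. If $0<\theta\le\Delta_c$, then
$$\theta\le X<L\ \text{ and }\ Y\le m_1\theta\quad\Longrightarrow\quad\bar X\ge\theta.\tag{14}$$
A silent phase cannot end while $Y\ge0$, so a burst begins with $Y<0$. Take $\theta=\min\{\Delta,\Delta_c\}$. Until $X$ reaches $\theta$, the variable $Y$ decreases and $X$ increases. By (14) the burst cannot end before $Y$ exceeds $m_1\theta$. This takes at least $m_1\theta/(L\varepsilon)$ steps.

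Finally let $I\subset(0,\Delta_c)$. A burst begins with $z>h\Delta$. By (10), the first digit 1 appears within $O(|\ln\varepsilon|)$ steps, while $Y=o(1)$. Apply (14) with $\theta=\Delta_c$. From that moment $X\ge\Delta_c>\Delta$, and $Y$ grows until it exceeds $m_1\Delta_c$. Then $v>\kappa\Delta$, so by (10) $v$ increases for the rest of the burst. The next silent phase starts with $Y\ge m_1\Delta_c-O(\varepsilon)$ and lasts at least $c/\varepsilon$ steps. ∎

### C. Proof of Theorem 1

Let $n_0\asymp1/\varepsilon$ be the lower bound for the length of a burst, and put $\rho=(\mu/\lambda)^{n_0/4}$. By Lemma 2, every silent phase after the transient satisfies
$$|g_{11}|\ge c\,\varepsilon\operatorname{dist}(R(\varepsilon),\mathbb Z)\ge c'\min_j|\varepsilon-\varepsilon_j| .$$
So (7) gives $|g_{11}|\ge\rho$ if $c_1$ is small. If $I\subset(0,\Delta_c)$, then $\ell\ge c/\varepsilon$ and $|g_{11}|\asymp\varepsilon$, so $|g_{11}|\ge\rho$ holds without (7).

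Take a tangent vector with $|\delta v|\le\rho^2|\delta z|$ at the start of a silent phase. At the end of the phase its $z$-component has size at least $\frac12\rho|\delta z|$, and its $v$-component has size at most $C|\delta z|$.

A following burst of length $n\ge n_0$ multiplies these components by $\lambda^n$ and $\mu^n$. Their ratio becomes at most $2C\rho^3\le\rho^2$, so the vector is back in the initial cone. Its $z$-component has grown by a factor of at least $\frac12\rho\lambda^n\ge\lambda^{n/2}$.

Silent phases last at most $Cn_0$ steps, so the growth rate per step is bounded below by a positive constant. An incomplete cycle, including an infinite last burst, changes this estimate only by a factor depending on $\varepsilon$. If there are no silent phases after the transient, the rate is $\ln\lambda$. The transient itself is irrelevant because $A_0$ and $A_1$ are invertible. Decreasing $c_1$ if necessary completes the proof. ∎

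## V. Bursts with a prescribed end

From now on we assume the hypotheses of Theorem 2. All branches are regarded as invertible affine maps of the whole plane. For a word $w=w_0\ldots w_{n-1}$, let $f_w$ be the composition of the branches (10) with these digits.

A point *follows* a composition of branches if each branch is applied in the interior of its own domain. This is an open condition on the point and the parameters. When it holds, the composition agrees locally with an iterate of $f$.

### A. Entrance and exit

On the line $\xi=0$, consider the segment $0<X<\nu_0\Delta$. Its preimage under $f_-$ lies in $X<0$. By (12), $z$ ranges over $(z^\circ,\lambda z^\circ)$ on this segment, where $z^\circ=\nu\Delta/k_1\asymp\varepsilon$.

The ratio of the two values in Lemma 1(c) is not a power of $q$. Hence we can put $O(|\ln\varepsilon|)$ zeros in front of one of the two sequences and obtain a sequence $\Omega$ such that
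$$\hat z=\sum_{k\ge0}\Omega_k\lambda^{-k-1}$$
lies in $(z^\circ,\lambda z^\circ)$ at distance at least $c\varepsilon$ from both ends.

Let $Q$ be the point with $\xi=0$ and $z=\hat z$. The *entrance* $\mathcal G$ is the closed disc of radius $\varepsilon^{3/2}$ about $Q$. On $\mathcal G$ we have $X>0$, $z>z^\circ$ and $v=O(\varepsilon)$, and $f_-^{-1}\mathcal G$ lies in $X<0$. The *exit* is the sector
$$\mathcal E=\{v>0,\quad 1+m_1/4<-z/v<1+3m_1/4\}\subset\{X<0\}.$$

**Lemma 4.** *If $p\in\mathcal E$ and $f_-^\ell p\in\mathcal G$, then $p$ follows $f_-^\ell$.*

*Proof.* Along the iterates, $(k_0-\nu_0)(X_i-\Delta)=\alpha^i\xi_0-\omega^i\eta_0$. Here $\eta_0>0$, because $\eta>0$ on $\mathcal G$. As a function of real $i$, this expression has a derivative that can change sign only from minus to plus. Hence $X_i\le\max\{X_0,X_{\ell-1}\}<0$ for $0\le i<\ell$. ∎

### B. Control of the slow variable

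Let us show that the final level of a burst can be prescribed to within $O(\varepsilon^2)$, however long the burst is.

**Lemma 5.** *Let $\Gamma$ be a line $v=v^0+sz$ with $|s|\le1$ that meets $\mathcal G$, and let $0\le\tau\le(\Delta_c+v_*)/2$. There are arbitrarily long words $w$, agreeing with $\Omega$ in their first $c/\varepsilon$ digits, with the following properties.*

*(a) The line $f_w\Gamma$ crosses $z=0$ at the level $\tau+O(\varepsilon^2)$.*

*(b) A point $p\in\mathcal G$ follows $f_w$ whenever $f_wp\in\mathcal E$ and $|v(f_wp)-\tau|\le\varepsilon^{1/4}$. This remains true if $\Delta$ is changed by at most $\varepsilon^3$.*

*The constants do not depend on the length. One of these words, called the short word, has length $n$ with*
$$\varepsilon n=m_1\ln\Big(1+\frac{2m_1v_*}{1-2m_1\Delta}\Big)+m_1\ln\frac{\Delta-\tau}{\Delta-v_*}+o(1).\tag{15}$$

*Proof.* After $k$ digits the image of $\Gamma$ is the line $v=\tilde v_k+s_kz$, where $s_k=s(\mu/\lambda)^k$, $\tilde v_0=v^0=O(\varepsilon)$ and
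$$\tilde v_{k+1}=\tilde v_k+\nu_1(\tilde v_k-\kappa\Delta)+(h+s_{k+1})w_k.\tag{16}$$
The first 1 of $\Omega$ occurs when $\lambda^{-k}\asymp\varepsilon$. So the terms $s_{k+1}w_k$ have sum $O(\varepsilon)$, and they are exponentially small for $k\ge c/\varepsilon$.

Apart from these terms, a block $01$ changes $\tilde v$ by
$$2\nu_1\Big(\tilde v-\Delta+\frac1{2m_1}\Big)+O(\varepsilon^2),$$
and a block $0$ changes it by $-\nu_1(\kappa\Delta-\tilde v)$. For $-o(1)\le\tilde v\le v_*+o(1)$, the first change is positive by (9), the second is negative, and both are of order $\varepsilon$. We build $w$ in four stages.

1. Copy $\Omega$ until $\tilde v\ge v_*$ at the end of a block $01$.
2. For as long as desired, append $01$ when $\tilde v<v_*$ and $0$ otherwise.
3. Append $0^M(01)^M$, where $M=\lceil\varepsilon^{-2/3}\rceil$.
4. Append zeros until $\tilde v\le\tau$.

Stages 1 and 4 have lengths of order $1/\varepsilon$, and they give the two terms of (15). The short word omits stage 2. In stages 2 and 3 we have $\tilde v=v_*+O(\varepsilon^{1/3})$, whatever the order of the blocks in stage 3.

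The final level lies between $\tau-C\varepsilon$ and $\tau$. Now exchange adjacent blocks in stage 3, replacing $0\cdot01$ by $01\cdot0$. Each exchange moves a 1 one place earlier. Since $O(1/\varepsilon)$ digits follow it, (16) shows that the final level rises by an amount of order $h\nu_1\asymp\varepsilon^2$. There are $M^2$ successive exchanges available, and $M^2\varepsilon^2\gg\varepsilon$. One of the resulting words satisfies (a).

To prove (b), let $(z_k,v_k)$, $0\le k\le n$, be the successive images of $p$ under the branches of $f_w$. Then
$$z_k=\sum_{i=k}^{n-1}w_i\lambda^{k-i-1}+\lambda^{k-n}z_n.\tag{17}$$
The point of $\Gamma$ with the same $z$-coordinate as $p$ has images $(z_k,\tilde v_k+s_kz_k)$. Here $s_kz_k=O(\varepsilon)$: it equals $s\mu^kz_0$ during the initial zeros, and afterwards $s_k=O(\varepsilon)$.

By (10), differences in $v$ shrink backward in time. Moreover, for given $v_n$, a change of $\Delta$ changes each $v_k$ by at most the same amount. Thus $v_k=\tilde v_k+o(1)$ uniformly in $k$. It remains to check the position of $\kappa X_k=z_k+v_k$.

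In stage 1, apart from its last $\varepsilon^{-1/2}$ steps, $z_k$ is within $o(1)$ of the value of the corresponding tail of $\Omega$. Lemma 1(a,c) gives all the required inequalities except $X_k>0$ during the initial zeros. There $z_k+v_k$ has increments
$$k_1\lambda^kz_0-\nu_1\mu^k(\kappa\Delta-v_0).$$
These are positive because $k_1z_0>\nu\Delta$ and $v_0=O(\varepsilon)$. Since $X_0>0$, the remaining inequality holds too.

At all other times before stage 4 we have $v_k=v_*+o(1)$, and the last term of (17) is $o(1)$. The remaining word contains no consecutive ones, so Lemma 1(b) applies.

In stage 4, $z_k$ is negative and decreasing, and $v_k\le v_*+o(1)$ is decreasing. Hence $X_k<D$, and for $k<n$,
$$\kappa X_k\ge z_{n-1}+v_{n-1}>z_n/\lambda+v_n>0$$
by the definition of $\mathcal E$. ∎

## VI. A saddle, a focus and stable cycles

Fix $(\varepsilon,\Delta)\in\mathcal W_j$ with $j$ large. Then $j\asymp|\ln\varepsilon|$ and $\alpha^j\asymp\varepsilon$. We shall find sinks of arbitrarily large period at parameters arbitrarily close to $(\varepsilon,\Delta)$.

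### A. Two periodic orbits

For $j\le\ell\le C/\varepsilon$, let $E_\ell$ be the point of the line $z=-(1+m_1/2)v$ for which $z(f_-^\ell E_\ell)=\hat z$. By Lemma 2, $g_{11}=O(\varepsilon)$ and $|g_{12}|\asymp1$. So $E_\ell$ is well defined. For fixed $\varepsilon$, $\ell$ and $\Omega$, it is an affine function of $\Delta$ with bounded coefficients.

At $f_-^\ell E_\ell$ we have $\xi=O(\alpha^\ell)=O(\varepsilon)$. By (12), $X=O(\varepsilon)$ and $\eta=m_0\Delta+O(\varepsilon)$ there. Then (11) and (13) give
$$m_1v(E_\ell)=m_0\Delta(\omega^{-\ell}-1)+O(\varepsilon).$$
We use two values of $\ell$.

- For $\ell=j$ we get $v(E_j)\asymp j\varepsilon$. Hence $\xi(E_j)=O(j\varepsilon)$, and $f_-^jE_j$ is within $O(j\varepsilon^2)$ of $Q$.
- We can choose $\ell=\ell_*$ so that $v(E_{\ell_*})=\Delta_c+O(\varepsilon)$. Then $f_-^{\ell_*}E_{\ell_*}$ is exponentially close to $Q$, and
$$\varepsilon\ell_*=m_0\ln\Big(1+\frac{m_1\Delta_c}{m_0\Delta}\Big)+o(1).\tag{18}$$

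In each case apply Lemma 5 to the line $v=\text{const}$ through $f_-^\ell E_\ell$, with $\tau=v(E_\ell)$. Let $w$ be the short word and $n$ its length. In the coordinates $(Z,V)=(z,v)-E_\ell$, the map $f_wf_-^\ell$ is
$$\bar Z=\lambda^n(g_{11}Z+g_{12}V+r_1),\qquad \bar V=\mu^n(g_{21}Z+g_{22}V)+r_2.\tag{19}$$
Here $\mu^n\asymp1$ and $r_2=O(\varepsilon^2)$. The term
$$r_1=\hat z-\sum_k w_k\lambda^{-k-1}-\lambda^{-n}z(E_\ell)$$
is exponentially small.

**The focus.** Take $\ell=j$ and call the map (19) $T$. By Lemma 2, $|g_{11}|\le C|\varepsilon-\varepsilon_j|$. By (15), $n\le C/\varepsilon$ with a constant independent of $C_1$. We choose $C_1$ so large that $|g_{11}|\le\lambda^{-n}$ in $\mathcal W_j$.

The trace of the linear part $T'$ is then bounded. Its determinant $(\lambda\mu)^n(\alpha\omega)^j$ is exponentially large. So $T$ has nonreal multipliers of modulus greater than 1.

Since $\det(g_{ik})\asymp\varepsilon$, we have $|g_{21}|\asymp\varepsilon$. Solve (19) for $(Z,V)$ when $|\bar Z|\le1$ and $|\bar V|\le\varepsilon^2$. Cramer's rule gives $Z=O(\varepsilon)$ and an exponentially small $V$. Thus, for a large constant $K$, the rectangle
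$$\Pi=\{|Z|\le K\varepsilon,\ |V|\le\varepsilon^2\}$$
satisfies $T^{-1}\Pi\subset\operatorname{int}\Pi$.

We have $\Pi\subset\mathcal E$, since $j\varepsilon\gg K\varepsilon$. Also $f_-^j\Pi$ is within $O(j\varepsilon^2)$ of $Q$, so it lies in $\operatorname{int}\mathcal G$. By Lemmas 4 and 5, every point of $T^{-1}\Pi$ follows $T$. In particular, the fixed point $P\in\Pi$ of $T$ is a repelling periodic focus of $f$.

**The saddle.** Take $\ell=\ell_*$, with its own short word $w$. Now $|g_{11}|\asymp\varepsilon$, so the trace of (19) has modulus of order $\varepsilon\lambda^n$. The logarithm of its determinant is
$$n\ln q+\ell_*\ln(1-m_0)+O(1).$$
By (8), (15) and (18) this is negative, provided $v_*$ was chosen close enough to $\Delta_c$. The multipliers $\Lambda,\sigma$ are therefore real, and
$$|\Lambda|\asymp\varepsilon\lambda^n,\qquad 0<|\Lambda\sigma|<1.\tag{20}$$

At the fixed point of (19), put $B=g_{11}Z+g_{12}V$. Then
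$$B=\lambda^{-n}Z-r_1,\qquad V=r_2+\frac{\mu^n}{g_{11}}\big(g_{21}B+(\alpha\omega)^{\ell_*}V\big).$$
Hence $|B|\le e^{-c/\varepsilon}(1+|Z|)$ and $|V|\le C\varepsilon^2+e^{-c/\varepsilon}|Z|$. Also $\varepsilon|Z|\le C(|B|+|V|)$. It follows that $Z=O(\varepsilon)$, $V=O(\varepsilon^2)$, and $B$ is exponentially small.

Let $G=f_-^{\ell_*}f_w$, and let $S$ be its fixed point, which is the image under $f_-^{\ell_*}$ of the point just found. Since $z(S)=\hat z+B$ and $\xi(S)=O(\alpha^{\ell_*})$, the point $S$ is exponentially close to $Q$.

Denote by $W^u$ and $W^s$ the eigenlines of $G$ through $S$. A unit vector along $W^u$ has
$$\delta\xi=O(\alpha^{\ell_*}\lambda^n/|\Lambda|),$$
which is exponentially small. Along $W^s$ we have $g_{11}\lambda^n\delta z+g_{12}\mu^n\delta v=\sigma\,\delta z$, so $|\delta z|\le C\varepsilon^{-1}\lambda^{-n}|\delta v|$. In bounded regions, therefore, $W^u$ is exponentially close to $\xi=0$, and $W^s$ is exponentially close to $z=\hat z$.

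Let $p$ belong to $W^s\cap\mathcal G$ or to $G^{-1}(W^u\cap\mathcal G)$. Then $p$ and $Gp$ lie in $\mathcal G$. The bound on the slope of $W^s$ in the first case, and (20) in the second, give $|f_wp-f_wS|=O(\varepsilon^{1/2})$. So $f_wp\in\mathcal E$. By Lemmas 4 and 5, every such $p$ follows $G$.

### B. Connections between the two orbits

The map $f_-^j$ sends the segment $\{Z=0,\ |V|<\varepsilon^2\}$ of $\Pi$ into $\mathcal G$. On the image, $z$ covers an interval $\hat z\pm c\varepsilon^2$, so the image crosses $W^s$. We obtain a point
$$p_0\in\operatorname{int}\Pi\quad\text{with}\quad f_-^jp_0\in W^s\cap\operatorname{int}\mathcal G.\tag{21}$$
Its backward iterates $T^{-N}p_0$ converge to $P$. This is a connection from the focus to the saddle.

Keep $\Omega$, $\ell_*$ and the two words fixed. If $\Delta$ changes by at most $\varepsilon^3$, then $E_\ell$ and $r_2$ change by $O(\varepsilon^3)$, and $r_1$ stays exponentially small. So all the estimates above remain valid. The inclusions, the statements that points follow $T$ and $G$, and (21) also persist under sufficiently small changes of $\varepsilon$. The point $p_0$ depends continuously on the parameters.

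Let us now create a connection in the opposite direction. By (12) and (13), the line $W^u$ has the form $v=v^0+sz$ with $s=-m_0/(m_0+m_1)+o(1)$. Apply Lemma 5 to this line with $\tau=v(P)$, and take a very long word $u$, of length $n'$. Let $\Psi$ be the signed height, measured in $v$, of the line $f_uW^u$ above $P$. At the initial parameters $\Psi=O(\varepsilon^2)$.

Every branch is jointly affine in the point and in $\Delta$, and its linear part does not depend on $\Delta$. At fixed $\varepsilon$, therefore, $S$, $P$, $v^0$ and $\Psi$ are affine functions of $\Delta$.

The intercept of the line $\xi=0$ is $\Delta$ times a factor of order $\varepsilon$. The intercept $v^0$ differs from it by an exponentially small amount on a $\Delta$-interval of length $\varepsilon^3$. Hence $\partial_\Delta v^0=O(\varepsilon)$. Differentiating (16), we find
$$\partial_\Delta\Psi=\mu^{n'}(\partial_\Delta v^0-\kappa)+\text{terms bounded as }n'\to\infty .$$
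This tends to $-\infty$. For large $n'$, then, $\Psi$ changes sign at a value $\tilde\Delta$ as close to $\Delta$ as we wish.

At $(\varepsilon,\tilde\Delta)$ the point $f_u^{-1}P$ lies on $W^u$. By (17), its $z$-coordinate is exponentially close to $\hat z$, so it lies in $\operatorname{int}\mathcal G$. By Lemma 5(b) it follows $f_u$. We fix this word $u$. For nearby parameters, all nearby points also lie in $\mathcal G$ and follow $f_u$.

### C. Proof of Theorem 2

We first use the rotation at the focus to map a segment of $W^u$ into $W^s$.

The matrix $T'$ is conjugate, continuously in $\varepsilon$, to a multiple of the rotation by an angle $\varphi(\varepsilon)$. In the original coordinates it is $A_1^nA_0^j$. So
$$4\cos^2\varphi=\frac{(\operatorname{tr}T')^2}{\det T'}$$
is a rational function of $\varepsilon$. This function is less than 4 at our parameter. It is at least 4 at $\varepsilon=0$, where the matrix is triangular with positive diagonal. Hence $\varphi$ is not constant on any interval.

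Choose an arbitrarily small closed parameter rectangle about $(\varepsilon,\tilde\Delta)$, so narrow in the $\varepsilon$-direction that $\Psi$ has opposite strict signs on its two sides $\Delta=\text{const}$.

The directions of the lines $\Gamma=f_uW^u$ and $\Sigma=f_-^{-j}W^s$ depend only on $\varepsilon$. In the coordinates of the rotation, the angle between $T^N\Gamma$ and $\Sigma$ is $N\varphi(\varepsilon)$ plus a continuous function independent of $N$. For every large $N$, the rectangle therefore contains a value $\varepsilon^*$ at which $T^N\Gamma$ and $\Sigma$ are parallel.

The height of $\Gamma$ above $T^{-N}p_0$ converges to $\Psi$ uniformly on the rectangle. For large $N$ it changes sign along the segment $\varepsilon=\varepsilon^*$, and so it vanishes at some $\Delta^*$. At $(\varepsilon^*,\Delta^*)$ the parallel lines $T^N\Gamma$ and $\Sigma$ both contain $p_0$. They coincide, and thus
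$$U=f_-^jT^Nf_u$$
maps $W^u$ onto $W^s$. The point $p^*=f_u^{-1}T^{-N}p_0$ lies in $W^u\cap\mathcal G$ and follows $U$. Its image $Up^*$ lies in $W^s\cap\mathcal G$.

Now fix $\varepsilon=\varepsilon^*$ and vary $\Delta$. In coordinates $(x_1,x_2)$ along $W^u$ and $W^s$, centred at $S$,
$$G(x_1,x_2)=(\Lambda x_1,\sigma x_2),\qquad U(x_1,x_2)=(u_{12}x_2+t_1,\ u_{21}x_1+u_{22}x_2+t_2).$$
Only $t_1$ and $t_2$ depend on $\Delta$, and they are affine in $\Delta$. We have $t_1=0$ exactly when $T^N\Gamma=\Sigma$. This holds at $\Delta^*$ but not at the ends of the segment. So $t_1$ is not constant.

Write $p^*=(x_1^*,0)$. For large $k$, choose $\Delta$ so that $t_1=\Lambda^{-k}x_1^*$. These values of $\Delta$ tend to $\Delta^*$. With $x_2=\sigma^k\tilde x$, the equations for a fixed point of $G^kU$ are
$$x_1=x_1^*+(\Lambda\sigma)^ku_{12}\tilde x,\qquad \tilde x=u_{21}x_1+\sigma^ku_{22}\tilde x+t_2 .$$
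By (20), they have a solution with $(x_1,x_2)\to p^*$ and $(0,\tilde x)\to Up^*$ as $k\to\infty$. In particular the fixed point follows $U$ for large $k$.

The points to which $G$ is then applied are $(\Lambda^{i-k}x_1,\sigma^i\tilde x)$, $0\le i<k$. Uniformly in $i$, they approach the compact set
$$\{G^iUp^*:i\ge0\}\cup\{S\}\cup\{G^{-i}p^*:i\ge1\}$$
taken at $\Delta^*$. Every point of this set follows $G$. By openness, the fixed point of $G^kU$ gives a true periodic orbit of $f$ that avoids the switching lines.

The linear part of $G^kU$ has trace $\sigma^ku_{22}$ and determinant $-(\Lambda\sigma)^ku_{12}u_{21}$. Both tend to zero, so the orbit is a sink. It has $N+1$ consecutive silent phases of length $j$, followed by $k$ of length $\ell_*\ne j$. Its least period therefore exceeds $k$.

Let $\mathcal O_k\subset\mathcal W_j$ be the set of parameters with a sink of least period greater than $k$. This set is open, and we have just shown that it is dense. By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ subset of $\mathcal W_j$. At each of its points $f$ has infinitely many sinks. ∎

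## VII. Conclusion

In the range studied here, stable periodic bursting in the CNV map needs two things. The stimulus must be large enough for a burst to end in a descending canard, so that short silent phases occur. The recovery rate must be close to a resonance, so that one of these phases exchanges the fast and slow directions. The resonances depend only on the slopes $m_0$ and $m_1$.

The table collects the results. It assumes (2) and sufficiently small $\varepsilon$, with constants uniform on compact intervals of $J$.

| Parameters | Dynamics |
|---|---|
| $J_{\min}<J<J_c$ | Every trajectory has a positive Lyapunov exponent |
| $J_c\le J<J_1$ and $\lvert\varepsilon-\varepsilon_j\rvert\ge e^{-c_1/\varepsilon}$ for all $j$ | Every trajectory has a positive Lyapunov exponent |
| $J_c<J<J_1$, $\lvert\varepsilon-\varepsilon_j\rvert<e^{-C_1/\varepsilon_j}$, $q>(1+\sqrt5)/2$ and (8) | Sinks on an open dense set of $(\varepsilon,J)$, and infinitely many on a residual set |

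The windows are exponentially thin, so a numerical scan of parameters is unlikely to meet them. We have not estimated how small $\varepsilon$ must be, nor described the zone between the two exponential scales in the table. The size of the basins, the Lebesgue measure of the parameters with infinitely many sinks, and the range $J\ge J_1$ also remain open.

## Appendix. The matrix of a silent phase

We prove Lemma 2. By (12), every tangent vector satisfies
$$k_1\,\delta z=\frac{(k_1+\nu_0)\,\delta\xi-(k_0+k_1)\,\delta\eta}{k_0-\nu_0}.$$
By (12) and (13), the vector $(\delta z,\delta v)=(1,0)$ has $\delta\xi=(k_0+\nu_1)/\kappa$ and $\delta\eta=\nu/\kappa$. For the vector $(0,1)$, both numbers are larger by $k_1$. Applying (11) $\ell$ times gives
$$g_{11}=\frac{(k_0+\nu_1)(k_1+\nu_0)\alpha^\ell-(k_0+k_1)\nu\,\omega^\ell}{\kappa k_1(k_0-\nu_0)},$$
$$g_{12}=g_{11}+\frac{(k_1+\nu_0)\alpha^\ell-(k_0+k_1)\omega^\ell}{k_0-\nu_0}.$$
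Since $\nu_i=\varepsilon/k_i$,
$$\frac{(k_0+k_1)\nu}{(k_0+\nu_1)(k_1+\nu_0)}=\frac{\varepsilon(k_0+k_1)^2}{(k_0k_1+\varepsilon)^2}=(\alpha/\omega)^{R(\varepsilon)} .$$
Therefore
$$g_{11}=\frac{(k_0+k_1)\nu\,\omega^\ell}{\kappa k_1(k_0-\nu_0)}\Big((\alpha/\omega)^{\ell-R(\varepsilon)}-1\Big).$$
For $\ell\le C/\varepsilon$ we have $\omega^\ell\asymp1$, which gives the first assertion. If also $\ell\ge R(\varepsilon)-1$, then $\alpha^\ell$ and $g_{11}$ are $O(\varepsilon)$, and so $|g_{12}|\asymp1$. ∎
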